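# A short proof of the convex hull theorem for conic quadratic constraints with indicator variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Gómez described the closed convex hull of a diagonal conic quadratic constraint whose continuous variables are nonnegative, have no upper bounds, and are switched on and off by otherwise unconstrained indicators. The description consists of bounds and one nested square-root inequality for each ordering of the variables. We give a short, elementary proof of this theorem in its full generality. Validity follows from a telescoping identity. Sufficiency follows from an induction in which each step applies one affine map and takes one convex combination. The proof uses no optimality conditions, duality or submodularity.

**Keywords** Convex hull · Indicator variables · Second-order cone · Perspective reformulation

**Mathematics Subject Classification (2020)** 90C11 · 90C25 · 90C57

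## 1 Introduction

Let $N=\{1,\dots,n\}$, $\sigma\ge 0$ and $c\in\mathbb R^N$. This note concerns the mixed-integer set

$$X_\sigma=\Big\{(x,y,t)\in\{0,1\}^N\times\mathbb R_+^N\times\mathbb R_+:\ \sqrt{\sigma^2+\sum_{i\in N}(c_iy_i)^2}\le t,\ \ y_i(1-x_i)=0\ \ \forall i\in N\Big\}.$$

It appears in mean-risk and robust models with fixed charges or sparsity requirements, where the square root measures risk and $x_i$ records whether activity $i$ is available [3, 9].

Disjunctive programming [5] describes the closed convex hull of $X_\sigma$ with one copy of the variables for each of the $2^n$ values of $x$. For separable functions, the perspective reformulation [7, 10] avoids these copies, but here the square root couples the variables. Other work has therefore relied on submodularity. Atamtürk and Narayanan [4] treat the pure binary case with polymatroid inequalities [6, 12], and Atamtürk and Jeon [3] lift these inequalities to bounded continuous variables with indicators. Atamtürk and Gómez [1] and Kılınç-Karzan et al. [11] find the convex hull of related conic sets, in which no indicator constraints link the continuous variables to the binary ones.

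The closed convex hull of $X_\sigma$ in the original variables was determined by Gómez [9, Theorem 1]. His proof compares the minimization of an arbitrary linear function over $X_\sigma$ and over the proposed relaxation. An algorithm rounds a fractional solution while re-optimizing the continuous variables, and an invariant shows that the objective does not increase. Unbounded objectives and the case $\sigma=0$ receive separate arguments. Another route to results of this kind is to project out the continuous variables and lift inequalities for the resulting set function [2, 8, 13].

We prove Gómez's theorem without solving any optimization problem. The proof rests on two observations:

1. Each of his nested square roots *equals* $\sqrt{\sigma^2+\sum_{i\in N}(c_iy_i)^2}$ at every point of $X_\sigma$, whatever the ordering. This gives validity.
2. A new continuous variable can be added by making it proportional to $t$. This operation is affine, so it preserves convex combinations. This gives sufficiency by induction on $n$.

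Section 2 contains the complete proof. Section 3 compares it with earlier arguments and identifies the ideas taken from them, and Section 4 concludes.

**Notation** As in [9], $\operatorname{conv}(X)$ is the *closed* convex hull of $X$, and $\Pi(N)$ is the set of permutations of $N$. The all-ones vector is $e$. We allow $n=0$, in which case $X_\sigma=[\sigma,\infty)$.

## 2 Analysis of the set $X_\sigma$

Section 2.1 defines the inequalities and writes them in conic form. Section 2.2 shows that they are valid, and Section 2.3 shows that they suffice.

### 2.1 The inequalities and their conic form

**Definition 1** For $v=((1),\dots,(n))\in\Pi(N)$ and $x,y\in\mathbb R_+^N$, let $g^v_{n+1}(x,y)=0$ and

$$g_i^v(x,y)=\sqrt{\big(\sigma x_{(i)}+g^v_{i+1}(x,y)\big)^2+\big(c_{(i)}y_{(i)}\big)^2}-\sigma x_{(i)},\qquad i=n,\dots,1.\tag{1}$$

Set $f_\sigma^v(x,y)=\sigma+g_1^v(x,y)$. □

The inequalities of [9] are

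$$f^v_\sigma(x,y)\le t,\qquad v\in\Pi(N).\tag{2}$$

Indeed, put $x_{(0)}=1$ and $f_i=\sigma x_{(i-1)}+g_i^v$. Then $f_1=f^v_\sigma$, $f_{n+1}=\sigma x_{(n)}$ and

$$f_i=\sigma(x_{(i-1)}-x_{(i)})+\sqrt{f_{i+1}^2+(c_{(i)}y_{(i)})^2},$$

which is the recursion in [9, Definition 1].

By (1), each $g_i^v$ is continuous in $(\sigma,x,y)$ and positively homogeneous of degree one in $(x,y)$. Since $\sqrt{a^2+b^2}\ge a$, we also have

$$g_1^v\ge g_2^v\ge\dots\ge g_{n+1}^v=0.\tag{3}$$

Each of Propositions 1–3 concerns a single permutation. In their proofs we relabel the variables so that $(i)=i$, and write $g_i$ for $g_i^v(x,y)$.

**Proposition 1** *Let $v\in\Pi(N)$ and $x,y\in\mathbb R_+^N$. Then $f_\sigma^v(x,y)\le t$ if and only if there is $u\in\mathbb R^{n+1}$ with $u_{n+1}=0$, $\sigma+u_1\le t$ and*

$$\sqrt{(\sigma x_{(i)}+u_{i+1})^2+(c_{(i)}y_{(i)})^2}\le\sigma x_{(i)}+u_i,\qquad i=1,\dots,n.\tag{4}$$

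*In particular, each inequality (2) defines an SOCP-representable, and hence convex, set.*

*Proof* If $f_\sigma^v(x,y)\le t$, take $u_i=g_i$. Conversely, let $u$ be as stated. If $u_{i+1}\ge g_{i+1}$, then $\sigma x_i+u_{i+1}\ge\sigma x_i+g_{i+1}\ge0$, so (4) and (1) give $u_i\ge g_i$. Starting from $u_{n+1}=g_{n+1}$, we obtain $t\ge\sigma+u_1\ge\sigma+g_1$. □

### 2.2 Validity for $X_\sigma$

**Proposition 2** *For every $(x,y,t)\in X_\sigma$ and every $v\in\Pi(N)$,*

$$f_\sigma^v(x,y)=\sqrt{\sigma^2+\sum_{i\in N}(c_iy_i)^2}.$$

*In particular, inequalities (2) hold on $X_\sigma$.*

*Proof* For each $i\in N$ we have

$$(\sigma+g_i)^2=(\sigma+g_{i+1})^2+(c_iy_i)^2.$$

If $x_i=1$, this is (1). If $x_i=0$, then $y_i=0$, and (1) and (3) give $g_i=g_{i+1}$. Summing over $i$ yields $(\sigma+g_1)^2=\sigma^2+\sum_{i\in N}(c_iy_i)^2$, and $\sigma+g_1\ge0$. □

### 2.3 The convex hull

**Theorem 1 (Gómez [9])** *For every $\sigma\ge0$ and $c\in\mathbb R^N$,*

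$$\operatorname{conv}(X_\sigma)=\big\{(x,y,t)\in[0,1]^N\times\mathbb R_+^N\times\mathbb R:\ f_\sigma^v(x,y)\le t\ \ \forall v\in\Pi(N)\big\},$$

*and this set is SOCP-representable.*

We first construct the required convex combinations when $\sigma$ and $x$ are positive. A single limit then covers all other cases.

**Proposition 3** *Let $\sigma>0$, $v\in\Pi(N)$, $1\ge x_{(1)}\ge\dots\ge x_{(n)}>0$ and $y\in\mathbb R_+^N$. Then $(x,y,f_\sigma^v(x,y))$ is a convex combination of at most $n+1$ points of $X_\sigma$.*

*Proof* We use induction on $n$. For $n=0$ the statement says that $\sigma\in[\sigma,\infty)$.

Let $n\ge1$, and let $\hat X_\sigma$ be the set defined like $X_\sigma$ on the indices $2,\dots,n$. Put

$$\hat x=\frac{(x_2,\dots,x_n)}{x_1},\qquad \hat y=\frac{(y_2,\dots,y_n)}{x_1},\qquad \hat t=\sigma+\frac{g_2}{x_1}>0.$$

The entries of $\hat x$ are nonincreasing and lie in $(0,1]$. By homogeneity, $\hat t=f_\sigma^{(2,\dots,n)}(\hat x,\hat y)$. Hence, by induction, $(\hat x,\hat y,\hat t)$ is a convex combination of at most $n$ points of $\hat X_\sigma$.

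Fix the number $\alpha=y_1/(x_1\hat t)\ge0$ and consider the affine map

$$L(\xi,\eta,\tau)=\Big((1,\xi),\ (\alpha\tau,\eta),\ \tau\sqrt{1+(c_1\alpha)^2}\Big).$$

It sends $\hat X_\sigma$ into $X_\sigma$: the new indicator equals one, the new continuous variable $\alpha\tau$ is nonnegative, and both sides of $\sigma^2+\sum_{i\ge2}(c_i\eta_i)^2\le\tau^2$ increase by $(c_1\alpha\tau)^2$. Therefore $L(\hat x,\hat y,\hat t)$ is a convex combination of at most $n$ points of $X_\sigma$.

Since $x_1\hat t=\sigma x_1+g_2$ and $\alpha x_1\hat t=y_1$, recursion (1) gives

$$x_1L(\hat x,\hat y,\hat t)=\Big(x,\ y,\ \sqrt{(\sigma x_1+g_2)^2+(c_1y_1)^2}\Big)=(x,\ y,\ \sigma x_1+g_1).$$

Consequently,

$$(x,\ y,\ \sigma+g_1)=(1-x_1)\,(0,0,\sigma)+x_1\,L(\hat x,\hat y,\hat t).\tag{5}$$

As $(0,0,\sigma)\in X_\sigma$, the induction is complete. □

*Proof of Theorem 1* Let $R$ be the set on the right-hand side. It is closed by continuity, and it is convex and SOCP-representable by Proposition 1, with one vector $u$ for each permutation. It contains $X_\sigma$ by Proposition 2. Thus $\operatorname{conv}(X_\sigma)\subseteq R$.

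Conversely, let $(x,y,t)\in R$, and choose $v$ with $x_{(1)}\ge\dots\ge x_{(n)}$. For $0<\varepsilon<1$, the vector $x^\varepsilon=(1-\varepsilon)x+\varepsilon e$ lies in $(0,1]^N$ and is ordered in the same way. By Proposition 3 and the inclusion $X_{\sigma+\varepsilon}\subseteq X_\sigma$,

$$\big(x^\varepsilon,\ y,\ f^v_{\sigma+\varepsilon}(x^\varepsilon,y)\big)\in\operatorname{conv}(X_\sigma).$$

Letting $\varepsilon\to0$ gives $(x,y,f^v_\sigma(x,y))\in\operatorname{conv}(X_\sigma)$. Increasing the last coordinate preserves membership in $X_\sigma$, and hence in $\operatorname{conv}(X_\sigma)$. Since $t\ge f^v_\sigma(x,y)$, we conclude that $(x,y,t)\in\operatorname{conv}(X_\sigma)$. □

The following example and remarks are not needed for the proof.

*Example 1* Let $n=2$, $\sigma=36$, $c=(1,1)$, $x=(2/3,1/3)$, $y=(24,16)$ and $v=(1,2)$. Then $g_2=8$, $g_1=16$ and $f^v_\sigma(x,y)=52$. The reduced point $(\hat x,\hat y,\hat t)=(1/2,24,48)$ is the midpoint of $(0,0,36)$ and $(1,48,60)$, and $\alpha=3/4$. Identity (5) expresses $(x,y,52)$ as the average of

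$$\big((0,0),(0,0),36\big),\qquad\big((1,0),(27,0),45\big),\qquad\big((1,1),(45,48),75\big).$$

All three points lie in $X_{36}$ and satisfy the conic constraint with equality. □

*Remark 1 (Separation)* Let $x\in[0,1]^N$ and $y\in\mathbb R^N_+$, and let $v$ sort $x$ in nonincreasing order. The limit argument above shows that $(x,y,f_\sigma^v(x,y))\in\operatorname{conv}(X_\sigma)$. Hence $f_\sigma^w(x,y)\le f_\sigma^v(x,y)$ for all $w\in\Pi(N)$, so sorting $x$ finds a most violated inequality (2). This fact is also implicit in the proof in [9]. □

*Remark 2 (Free variables and other norms)* The sign of $y$ was used only to keep $\alpha\tau$ nonnegative. Theorem 1 therefore also holds with $y\in\mathbb R^N$ on both sides.

The hull description also holds for the $p$-norm, $1\le p<\infty$, if that norm replaces the Euclidean norm both in $X_\sigma$ and in (1). Constraints (4) become $p$-order cone constraints, the identity in the proof of Proposition 2 holds with $p$-th powers of absolute values, and the last coordinate of $L$ becomes $\tau(1+|c_1\alpha|^p)^{1/p}$. The proofs are otherwise unchanged. □

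## 3 Relation to earlier proofs

### 3.1 The original argument

The theorem and the inequalities are due to Gómez [9], as are three ingredients used above:

- the homogeneous functions $g_1^v,\dots,g_n^v$, which appear in his Definition 2 and Remark 2;
- a conic formulation equivalent to (4);
- the idea of sorting $x$ and dividing the remaining variables by the largest remaining indicator, which is a step of his Algorithm 1.

Both inclusions are proved differently here. For validity, [9, Proposition 4] proves an upper bound by induction, with three cases according to the values of two consecutive indicators. One case locates the next active index, and another uses concavity of the square root. Proposition 2 replaces this with an identity that involves one indicator at a time.

For sufficiency, [9, Proposition 5] fixes a linear objective. At each rounding step it solves first-order conditions for the continuous variables already processed and substitutes the solution into the objective. It then distinguishes three outcomes, one of which requires transferring an unbounded ray from the relaxation to $X_\sigma$. The map $L$ and identity (5) replace all of these steps. The case $\sigma=0$, treated separately in [9, Proposition 1], is absorbed by the final limit.

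### 3.2 Lifting and submodularity

The general lifting approach [2, 8, 13] first minimizes over $y$ for a fixed linear term $-b'y$. For $X_\sigma$ with $b,c>0$ and $\sum_{i\in N}(b_i/c_i)^2\le1$, this produces the submodular set function

$$S\mapsto\sigma\sqrt{1-\sum_{i\in S}(b_i/c_i)^2},$$

see [9, Proposition 2]. To reach Theorem 1 along this route, one needs the polymatroid description of its convex envelope [6, 12] and a separation argument to return to the original space. One must then maximize over $b$ to recover the closed form (1). Section 2 needs none of these steps.

The construction in Proposition 3 does have antecedents. When the induction is unrolled, it puts weight $x_{(k)}-x_{(k+1)}$ on the support $\{(1),\dots,(k)\}$ for $k=0,\dots,n$, where $x_{(0)}=1$ and $x_{(n+1)}=0$. These are the weights of the Lovász extension [12]. Mixing an "off" point with a rescaled "on" point, as in (5), is the construction behind the perspective reformulation [5, 7, 10].

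The closest precedent for $L$ is the result that, for epigraphs of nonnegative functions of binary variables, taking the convex hull commutes with attaching a homogeneous conic constraint in new continuous variables. This is shown in [1, Proposition 5] for the second-order cone, and in [11, Theorem 1] for closed convex pointed cones under a rank condition. The proof in [11] splits the continuous variables in proportion to the epigraph variable, and $L$ is the same splitting written as an affine map. What the present proof adds is that alternating this splitting with the perspective step, in sorted order, handles the indicator constraints and produces exactly recursion (1).

## 4 Conclusions

We have proved Gómez's description of $\operatorname{conv}(X_\sigma)$ directly from the definition of the closed convex hull. The proof also explains the form of the inequalities. Each square root comes from adding a continuous variable whose indicator is on, and each linear term comes from mixing with the point at which all remaining indicators are off. The map $L$ can produce arbitrarily large continuous variables, so the argument does not cover the bounded variant with $y\le x$, for which [9] gives valid inequalities.

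## References

1. Atamtürk A, Gómez A (2020) Submodularity in conic quadratic mixed 0–1 optimization. Operations Research 68(2):609–630. Numbering as in arXiv:1705.05918
2. Atamtürk A, Gómez A (2020) Supermodularity and valid inequalities for quadratic optimization with indicators. arXiv:2012.14633
3. Atamtürk A, Jeon H (2019) Lifted polymatroid inequalities for mean-risk optimization with indicator variables. Journal of Global Optimization 73:677–699
4. Atamtürk A, Narayanan V (2008) Polymatroids and mean-risk minimization in discrete optimization. Operations Research Letters 36:618–622
5. Ceria S, Soares J (1999) Convex programming for disjunctive convex optimization. Mathematical Programming 86:595–614
6. Edmonds J (1970) Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications, Gordon and Breach, pp 69–87
7. Frangioni A, Gentile C (2006) Perspective cuts for a class of convex 0–1 mixed integer programs. Mathematical Programming 106:225–236
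8. Gómez A (2018) Submodularity and valid inequalities in nonlinear optimization with indicator variables. Research report AG 18.06, University of Pittsburgh
9. Gómez A (2021) Strong formulations for conic quadratic optimization with indicator variables. Mathematical Programming 188:193–226
10. Günlük O, Linderoth J (2010) Perspective reformulations of mixed integer nonlinear programs with indicator variables. Mathematical Programming 124:183–205
11. Kılınç-Karzan F, Küçükyavuz S, Lee D, Shafieezadeh-Abadeh S (2020) Conic mixed-binary sets: Convex hull characterizations and applications. arXiv:2012.14698
12. Lovász L (1983) Submodular functions and convexity. In: Mathematical Programming: The State of the Art, Springer, pp 235–257
13. Richard JPP, Tawarmalani M (2010) Lifting inequalities: A framework for generating strong cuts for nonlinear programs. Mathematical Programming 121:61–104
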